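# Minimising Statistical Dependence with Hilbert-Schmidt Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for independent component analysis (ICA) look for the rotation of whitened data whose coordinates are least dependent. We show that the tractability of this search turns on whether dependence is measured mutually or in pairs. First, we give a polynomial time algorithm that approximately minimises the Parzen window mutual information of an arbitrary white data set. The approximation factor is polynomial in the ratio of data radius to window size, and polylogarithmic in the accuracy. No mixing model, non-Gaussianity condition, or initial guess is needed. Second, the sum over pairs of the Hilbert-Schmidt Independence Criterion (HSIC) is NP-hard to minimise within any factor. Finally, even for exact mixtures of uniform and double exponential sources, descent on this sum from a random rotation recovers no source in high dimension.

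## 1 Introduction

A dependence measure can serve as a test statistic, or as an objective to be minimised. Gretton *et al.* [11] put HSIC to both uses. For testing, they proved that it characterises independence and is estimated at rate $1/\sqrt m$ under every distribution. For ICA, they summed it over pairs of outputs, which is legitimate under the mixing model by Comon's theorem [8], and ran gradient descent from the output of another algorithm. Here the evidence was experimental. Related methods minimise the mutual information of a Parzen window estimate [5], or kernel approximations to it [3, 12]. When no mixing model holds, the aim becomes that of finding the *least dependent* components [24]. We ask whether this optimisation has a guarantee which, like the guarantees for testing, requires no model.

Polynomial time algorithms for ICA assume independent sources that are quantitatively non-Gaussian [2, 10]. Some tolerate perturbations or outliers, given a kurtosis gap or a known source law [4, 14, 17, 19]. Results excluding spurious optima likewise concern exact models [16, 18]. To our knowledge, no earlier polynomial time method bounds the dependence of its output by the least dependence attainable.

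Our results are as follows.

- Let white data lie in a ball whose radius is $\rho\ge1$ times the window size, and let $I^*$ be the least mutual information over rotations. In polynomial time we find a rotation with expected mutual information at most $C\rho^{14}\varepsilon\log^9(2+1/\varepsilon)$, where $\varepsilon=I^*+\eta$ and $\eta$ is any prescribed accuracy (Theorem 2).
- The same rotation satisfies an oracle inequality for the population, and nearly minimises the *joint* HSIC with an exponential kernel.
- For the *pairwise* sum, it is NP-hard even to tell a minimum of zero from an inverse polynomial one (Theorem 3). The pairwise sum also traps descent when the mixing model is exact (Theorem 4).

Several ingredients have precedents. Hessians of log densities and log characteristic functions are diagonalised in [10, 25, 28], and joint diagonalisation underlies Jade [7]. Following a conditional covariance across noise levels is the idea of stochastic localisation [9]. Our rounding step builds on the random contractions of [20, 23]. The main new point is that a single Hilbert-Schmidt operator is stable under arbitrary perturbations of the law, and yet detects every rotation that changes a product law.

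Section 2 defines this operator, and Section 3 establishes its stability. The algorithm is given in Section 4, and pairwise criteria are treated in Section 5. Longer proofs are in the appendices.

## 2 Conditional Covariance Operators

### 2.1 Parzen Windows and Mutual Information

We choose units in which the window is the standard Gaussian density $\varphi$ on $\mathbb R^n$, $n\ge2$, and write $g$ for an independent standard Gaussian vector. "The ball" is $\{|z|\le\rho\}$, with $\rho\ge1$. A law is *white* if it has mean zero and covariance $\lambda I$ for some $\lambda$. Unless stated otherwise, $C,c>0$ are absolute constants. Running times count real arithmetic operations, exponentials, and random draws.

**Smoothing.** For a law $P$, let $p_u$ be the density of $\sqrt u\,z+g$ with $z\sim P$, and let $p:=p_1$. When $P$ is an empirical law, $p$ is its Parzen window estimate. We define $q_u,q$ from $Q$ in the same way. The Hellinger distance is $h(p,q):=\|\sqrt p-\sqrt q\|_2$, and satisfies $h^2\le\mathrm{KL}$.

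**Mutual Information.** For an orthogonal matrix $V$, let $p_V$ be the product of the marginals of $p$ along the rows of $V$. The mutual information of the rotated coordinates is
$$I_P(V):=\mathrm{KL}(p\,\|\,p_V)=\min_r\mathrm{KL}(p\,\|\,r),\tag{1}$$
where $r$ ranges over densities that are products in this basis.

**Admissible Laws.** We call $Q$ *admissible* if $\mathbf E_Q\exp(|z|^2/\rho^2)\le6$. If $Q$ is the product of the marginals of $P$ in an orthonormal basis, then for $a\ge0$,
$$\mathbf E_Qe^{a|z|^2}\le\exp\Big(\sum_k\mathbf E_P\big(e^{az_k^2}-1\big)\Big)\le\exp\big(\mathbf E_Pe^{a|z|^2}-1\big).\tag{2}$$
Thus laws on the ball, and the products of their marginals, are admissible.

### 2.2 The Fluctuation Operator

The conditional covariance of $z$ given a noisy observation is
$$\Sigma^P_u(t):=\mathrm{Cov}(z\mid\sqrt u\,z+g=t)=u^{-1}\big(\nabla^2\log p_u(t)+I\big).\tag{3}$$
For an empirical law this is a kernel-weighted sample covariance.

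**Definition 1 (Fluctuation operator).** *Let $u_0:=1/(4\rho^2)$. For $u\in[u_0,1]$ and $t\in\mathbb R^n$, put*
$$M_P(u,t):=\big(\Sigma^P_u(t)-\mathbf E_{p_u}\Sigma^P_u\big)\sqrt{p_u(t)}.$$
*We regard $M_P$ as an operator from $n\times n$ matrices to $L^2([u_0,1]\times\mathbb R^n)$. Its squared Hilbert-Schmidt norm is $\|M_P\|^2=\iint\|M_P(u,t)\|_F^2\,dt\,du$.*

For a product law this operator is diagonal, and its diagonal bounds the effect of any rotation.

**Lemma 1 (Rotating a product law).** *Let $P$ be a white law on the ball, and $Q$ the product of its marginals in an orthonormal basis $e_1,\dots,e_n$. Then $M_Q=\sum_k\xi_k\,e_ke_k^\top$, where the functions $\xi_k$ are orthogonal in $L^2$. With $\gamma_k:=\|\xi_k\|_2^2$, we have $\sum_k\gamma_k\le\rho^4$, and for every orthogonal $O$,*
$$h^2(q,\,q\circ O^\top)\le7\rho^2\sum_k\gamma_k|Oe_k-e_k|^2.$$

The proof is in Appendix A. This lemma removes the need for a non-Gaussianity assumption: a direction with small $\gamma_k$ may be impossible to locate, but missing it costs correspondingly little.

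## 3 Stability Bounds

We next show that $M_P$ depends on $p$ in a nearly Lipschitz way. We start from a comparison of divergences of a familiar type [27].

**Lemma 2 (Log-likelihood ratios).** *For admissible $P,Q$ and every integer $K\ge2$, with $h=h(p,q)$,*
$$\mathrm{KL}(q\|p)\le C\rho^2K\,(h^2+e^{-K}),\qquad \mathbf E_q\log^2(q/p)\le C\rho^4K^2\,(h^2+e^{-K}).$$

**Theorem 1 (Stability of the fluctuation operator).** *Let $P$ be any law on the ball, and let $Q$ be admissible. For every integer $K\ge2$,*
$$\|M_P-M_Q\|^2\le C\rho^{10}K^8\,\big(h^2(p,q)+e^{-K}\big).$$

Both are proved in Appendix A. Bounds of this form for conditional means are known from empirical Bayes estimation [15]. Here we need conditional covariances, with constants that do not involve $n$.

## 4 Minimising Mutual Dependence

### 4.1 Efficient Computation

We represent an orthonormal basis by the tensor $\sum_kv_k^{\otimes4}$, and relax. Let $\mathcal X$ be the convex set of fully symmetric 4-tensors $X$ that are positive semidefinite as $n^2\times n^2$ matrices and satisfy $\sum_cX_{abcc}=\delta_{ab}$. Each $X$ acts linearly on $n\times n$ matrices. For a unit vector $e$, write $\delta(e):=1-X(e,e,e,e)$.

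**Lemma 3 (Rounding).** *Every $X\in\mathcal X$ satisfies $0\preceq X\preceq\mathrm{Id}$. Given $X$ and $\eta\in(0,1)$, one can draw a random orthonormal basis $(v_k)$, in time polynomial in $n$ and $1/\eta$, with the following property. For every orthonormal basis $(e_k)$, after reordering the $v_k$ and changing their signs,*
$$\mathbf E|v_k-e_k|^2\le C\delta(e_k)+\eta\quad\text{for all }k.$$

The proof is in Appendix A. Our algorithm takes $m$ points in the ball, with empirical law $\hat P$, and an accuracy $\eta\in(0,1)$. Write $M:=M_{\hat P}$.

1. Estimate $G:=\iint M\otimes M\,dt\,du$ by averaging independent copies of
$$\tfrac12(1-u_0)\big(\Sigma_u^{\hat P}(t)-\Sigma_u^{\hat P}(t')\big)^{\otimes2}.$$
Here $u$ is uniform on $[u_0,1]$, and $t,t'$ are independent draws from $\hat p_u$. Call the average $\hat G$.
2. Maximise $\langle\hat G,X\rangle$ over $\mathcal X$, to within $\eta/2$.
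3. Round $X$ by Lemma 3, and return the matrix $\hat V$ with rows $v_k$.

Step 2 is a semidefinite program. It has the feasible point $(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/(n+2)$, whose eigenvalues on symmetric matrices are at least $2/(n+2)$, so it is solvable in polynomial time. The terms in Step 1 have Frobenius norm at most $2\rho^4$, and $\|X\|_F\le n$ on $\mathcal X$. Since $\langle G,X\rangle=\langle M,XM\rangle$, averaging $Cn^2\rho^8/\eta^2$ terms ensures
$$\mathbf E\langle M,(\mathrm{Id}-X)M\rangle\le\min_{X'\in\mathcal X}\langle M,(\mathrm{Id}-X')M\rangle+\eta.\tag{4}$$

### 4.2 Approximation Guarantee

**Theorem 2 (Least dependent components).** *The algorithm runs in time polynomial in $m,n,\rho$ and $1/\eta$. For every white law $P$ on the ball,*
$$\mathbf E\,I_P(\hat V)\le C\rho^{14}\,\varepsilon\log^9(2+1/\varepsilon),\qquad\varepsilon:=\inf_VI_P(V)+h^2(p,\hat p)+\eta.$$
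*In particular, if the data are white we may take $P=\hat P$, and the middle term vanishes.*

*Proof.* Fix any orthogonal $V$ with rows $e_k$, and put $\varepsilon_V:=I_P(V)+h^2(p,\hat p)+\eta$. Let $Q$ be the product of the marginals of $P$ in this basis. Then $q=p_V$, so $h^2(p,q)\le\varepsilon_V$ and $h^2(\hat p,q)\le2\varepsilon_V$. Take $K:=\max(2,\lceil\log(1/\varepsilon_V)\rceil)$. By Theorem 1, the difference $N:=M-M_Q$ satisfies $\|N\|^2\le C\rho^{10}K^8\varepsilon_V$.

The tensor $\sum_ke_k^{\otimes4}$ belongs to $\mathcal X$ and fixes $M_Q$. Hence the minimum in (4) is at most $\|N\|^2$. As the $\xi_k$ are orthogonal and $0\preceq\mathrm{Id}-X\preceq\mathrm{Id}$,
$$\mathbf E\sum_k\gamma_k\delta(e_k)=\mathbf E\langle M_Q,(\mathrm{Id}-X)M_Q\rangle\le2(\|N\|^2+\eta)+2\|N\|^2.$$
Order the $v_k$ as in Lemma 3, define $O$ by $Oe_k=v_k$, and put $r:=q\circ O^\top$. Lemmas 1 and 3 give
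$$\mathbf E\,h^2(q,r)\le C\rho^2\big(\|N\|^2+\rho^4\eta\big)\le C\rho^{12}K^8\varepsilon_V.$$
The same bound holds for $\mathbf Eh^2(p,r)$, by the triangle inequality. Now $r$ is a product in the basis $(v_k)$, and is the smoothing of an admissible law. By (1) and Lemma 2,
$$\mathbf E\,I_P(\hat V)\le\mathbf E\,\mathrm{KL}(p\|r)\le C\rho^{14}K^9\varepsilon_V.$$
Finally, let $I_P(V)$ tend to its infimum. ■

**Corollary 1 (Oracle inequality).** *Let the points be drawn independently from a white law $P$ on the ball, and take $\eta=1/m$ with $m\ge2$. Then*
$$\mathbf E\,I_P(\hat V)\le C\rho^{14}\log^9(2+m)\Big(\inf_VI_P(V)+\frac{e^{2\rho^2}}m\Big).$$

The joint HSIC of $n$ variables is the squared distance between the mean elements of their law and of the product of their marginals [21]. Consider the exponential kernel $e^{xy}$, which is universal on compact sets. Since $\int\varphi(t-z)\varphi(t-z')/\varphi(t)\,dt=e^{\langle z,z'\rangle}$, the joint HSIC of $Vz$ is then $J(V)=\int(p-p_V)^2/\varphi$.

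**Corollary 2 (Joint HSIC).** *For white data in the ball, $P=\hat P$, and any $\theta\in(0,1)$,*
$$\mathbf E\,J(\hat V)\le C_{\rho,\theta}\,\big(\inf_VJ(V)+\eta\big)^{1-\theta}.$$

The proofs are in Appendix A.

## 5 Pairwise Criteria

We now take data with identity covariance, and let the kernel size $\sigma$ vary. Given a dependence measure $D$ for two variables, the pairwise contrast is
$$\mathcal E(V):=\sum_{i<j}D\big((Vz)_i,(Vz)_j\big).$$
The empirical HSIC of [11] is the HSIC of the empirical law, up to the factor $m^2/(m-1)^2$.

**Theorem 3 (Hardness of pairwise minimisation).** *Let $D$ be HSIC with the Gaussian, Laplace or exponential kernel, or the Parzen window mutual information, with any size $1\le\sigma\le\sqrt{2n}$. Consider lists of integer points in $\mathbb R^n$ with mean zero, identity covariance, and norms at most $\sqrt{2n}$. For some constant $C$, it is NP-hard to distinguish lists with $\min_V\mathcal E(V)=0$ from those with $\min_V\mathcal E(V)\ge n^{-C}$.*

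The proof is in Appendix A. Thus neither Theorem 2 nor Corollary 2 has a pairwise analogue, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The hard instances do not follow a mixing model. Descent on $\mathcal E$ can fail under the model too, since a random rotation makes each pair of outputs nearly Gaussian and hence nearly independent.

**Theorem 4 (Failure of descent).** *Fix a Gaussian or Laplace kernel. Fix also a finite set of symmetric non-Gaussian densities of unit variance, each satisfying a Poincaré inequality. Let $z_1,\dots,z_n$ be independent with densities from this set, and with fourth cumulants summing to $o(n)$. Let $D$ be the population HSIC, and $V_0$ a uniformly random orthogonal matrix. For every $\tau>0$, with probability tending to one as $n\to\infty$, every continuous path from $V_0$ in $\{\mathcal E\le\mathcal E(V_0)\}$ keeps all entries of $V$ below $\tau$ in modulus. Moreover, for large $n$, $\mathcal E$ has a local minimum with all entries below $\tau$ in modulus.*

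The proof is in Appendix B. An example from the benchmark of [11] is five uniform sources (kurtosis $-1.2$) for every two double exponential sources (kurtosis $3$).

We close with the limits of these results. The factor in Theorem 2 is not constant. For unit variance data of radius $O(\sqrt n)$, it is polynomial in $n$ at a fixed window size, and polylogarithmic in the accuracy when the window is proportional to the radius. The sampling term in Corollary 1 is exponential in $\rho^2$. We have not optimised the exponents, and the algorithm is not practical as stated. We do not know whether Corollary 2 holds for the Gaussian kernel, where the joint HSIC is the quadratic measure of [1].

## A Proofs

### A.1 Proof of Lemma 1

We work in the basis $(e_k)$. Under $Q$, the coordinates of $z$ remain independent given $t$. Thus $\Sigma_u^Q$ is diagonal, with independent entries $S_{k,u}=\mathrm{Var}(z_k\mid t_k)$. This gives the form of $M_Q$, the orthogonality of the $\xi_k$, and
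$$\gamma_k=\int_{u_0}^1\mathrm{Var}\,S_{k,u}\,du.$$
Since $S_{k,u}\le\rho^2$, $\mathbf ES_{k,u}\le\lambda$ and $n\lambda\le\rho^2$, we have $\sum_k\gamma_k\le\rho^4$.

**(a)** Consider the excess risk of the best linear estimate of $z_k$,
$$\Delta_k(u):=\min_a\mathrm{Var}\big(\mathbf E[z_k|t_k]-at_k\big)=\frac\lambda{1+\lambda u}-\mathbf ES_{k,u}\ \ge0.$$
By [13], $\frac d{du}\mathbf ES_{k,u}=-\mathbf ES_{k,u}^2$. Therefore
$$\Delta_k'(u)=\mathrm{Var}\,S_{k,u}+(\mathbf ES_{k,u})^2-\frac{\lambda^2}{(1+\lambda u)^2}\le\mathrm{Var}\,S_{k,u}.$$
For $u\le2u_0$, (3) shows that the log density of $t_k$ has second derivative at most $-1/2$. Hence $\mathrm{Var}f\le2\mathbf Ef'^2$ for smooth $f$ [6]. The derivative of $\mathbf E[z_k|t_k]$ is $\sqrt u\,S_{k,u}$, so $\Delta_k(u)\le2u\,\mathrm{Var}\,S_{k,u}$. For $u\in[u_0,2u_0]$ we obtain $\Delta_k(1)\le4u_0\mathrm{Var}\,S_{k,u}+\gamma_k$. Averaging over this interval gives $\Delta_k(1)\le5\gamma_k$.

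**(b)** Now let $u=1$, and put
$$\zeta_k:=\partial_k\log q+\frac{t_k}{1+\lambda}=\mathbf E[z_k|t_k]-\frac{\lambda t_k}{1+\lambda}.$$
This function of $t_k$ satisfies $\mathbf E\zeta_k=\mathbf E\zeta_kt_k=0$ and $\mathbf E\zeta_k^2=\Delta_k(1)$.

We may assume $\det O=1$. Otherwise, append an independent $N(0,1+\lambda)$ coordinate on which $O$ acts as $-1$. The new coordinate has $\zeta=0$, and the Hellinger distance is unchanged.

Write $O=e^\Omega$, with $\Omega$ skew-symmetric and $\|\Omega\|_{\rm op}\le\pi$. The spectral theorem gives $|\Omega e|\le\frac\pi2|Oe-e|$ for all $e$. The path $s\mapsto\sqrt q\circ e^{-s\Omega}$ in $L^2$ has constant squared speed
$$\tfrac14\mathbf E_q\langle\nabla\log q,\Omega t\rangle^2=\tfrac14\mathbf E_q\Big(\sum_{k\ne l}\Omega_{kl}\zeta_kt_l\Big)^2=\frac{1+\lambda}4\sum_k\Delta_k(1)|\Omega e_k|^2.$$
Here we used $\langle t,\Omega t\rangle=0$, and the mutual orthogonality of the products $\zeta_kt_l$ with $k\ne l$. Part (a) and $1+\lambda\le2\rho^2$ complete the proof. ■

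### A.2 Proof of Lemma 2

Let $t=z+g$ with $z\sim Q$, let $\nu:=\log(q/p)(t)$, and let $\mu$ be the mean of $P$. Admissibility gives $|\mu|^2\le\mathbf E_P|z|^2\le2\rho^2$. By Jensen's inequality, $p(t)\ge\varphi(t)e^{\langle t,\mu\rangle-\rho^2}$. Consequently
$$\nu\le\log\frac{q(z+g)}{\varphi(g)}+\langle z-\mu,g\rangle+\frac{|z|^2}2-\langle z,\mu\rangle+\rho^2.$$
The exponential of the first term has mean one. The second term is $|z-\mu|$ times a standard Gaussian variable. Admissibility of $Q$ therefore gives $\mathbf P\{\nu>C\rho^2x\}\le Ce^{-x}$ for $x\ge1$.

Put $L:=C\rho^2K$. For all real $\nu\le L$,
$$\nu-1+e^{-\nu}\le CL(1-e^{-\nu/2})^2,\qquad\nu^2\le CL^2(1-e^{-\nu/2})^2.$$
Moreover $\mathbf E_q(\nu-1+e^{-\nu})=\mathrm{KL}(q\|p)$ and $\mathbf E_q(1-e^{-\nu/2})^2=h^2$. The event $\nu>L$ contributes at most $CLe^{-K}$ to the first bound of the lemma, and $CL^2e^{-K}$ to the second. ■

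### A.3 Proof of Theorem 1

Fix $u$, and let $\nu:=\log(q_u/p_u)$. The laws of $\sqrt u\,z$ are admissible, and $h(p_u,q_u)\le h:=h(p,q)$ by data processing. Thus Lemma 2 bounds $\mathbf E_{q_u}\nu^2$.

**(a)** The tensor $\nabla^K\nu(t)$ is the difference of the $K$th conditional cumulants of $\sqrt u\,z$ under $Q$ and $P$. Expand each cumulant in moments. The absolute values of the coefficients sum to at most $K^K$, and each product of moments has Frobenius norm at most $\mathbf E[|z|^K\mid t]$. Under $P$ this is at most $\rho^K$ for every $t$. Under $Q$, its mean square with respect to $q_u$ is at most $\mathbf E_Q|z|^{2K}\le6K!\rho^{2K}$. Hence
$$\mathbf E_{q_u}\|\nabla^K\nu\|_F^2\le14(\rho^2K^3)^K.$$
The same argument shows that derivatives of every order are square integrable.

**(b)** For fixed $z$, expand $f(g):=\nu(\sqrt u\,z+g)$ into Hermite components $f_d$ of degree $d$. Then $\mathbf E\|\nabla^jf\|_F^2=\sum_d(d)_j\mathbf Ef_d^2$, where $(d)_j=d(d-1)\cdots(d-j+1)$. Put $T:=2e\rho^2K^3$. For $d>T$ we have $(d)_K\ge(d)_2(T/2)^{K-2}$, so
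$$\mathbf E\|\nabla^2f\|_F^2\le T^2\,\mathbf Ef^2+(2/T)^{K-2}\,\mathbf E\|\nabla^Kf\|_F^2.$$
Average over $z\sim Q$. By (a), the last term becomes at most $4T^2e^{-K}$. Together with (3) and Lemma 2, this gives
$$\mathbf E_{q_u}\|\Sigma_u^P-\Sigma_u^Q\|_F^2\le Cu^{-2}\rho^8K^8(h^2+e^{-K}).\tag{5}$$

**(c)** With $F:=\Sigma_u^P-\Sigma_u^Q$, the difference $M_P-M_Q$ at $u$ equals
$$(\Sigma_u^P-\mathbf E_{p_u}\Sigma_u^P)(\sqrt{p_u}-\sqrt{q_u})+(\mathbf E_{q_u}\Sigma_u^P-\mathbf E_{p_u}\Sigma_u^P)\sqrt{q_u}+(F-\mathbf E_{q_u}F)\sqrt{q_u}.$$
Since $\|\Sigma_u^P\|_F\le\rho^2$ and $\|p_u-q_u\|_1\le2h$, each of the first two terms has $L^2$ norm at most $2\rho^2h$. The squared norm of the third is bounded by (5). Integrate over $u$, using $\int_{u_0}^1u^{-2}du\le4\rho^2$. ■

### A.4 Proof of Lemma 3

**(a) Norm bounds.** Write $X=\sum_\alpha B_\alpha\otimes B_\alpha$, with symmetric matrices $B_\alpha$ that are mutually orthogonal in the Frobenius inner product. By full symmetry, $X$ acts as $S\mapsto\sum_\alpha B_\alpha SB_\alpha$. The trace constraint then reads $\sum_\alpha B_\alpha^2=I$. For symmetric $S$,
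$$\langle S,XS\rangle\le\sum_\alpha\|SB_\alpha\|_F^2=\|S\|_F^2.$$
Thus $X\preceq\mathrm{Id}$, and $\|B_\alpha\|_F\le1$. It follows that
$$\|X(e,\cdot,\cdot,\cdot)\|_F^2=\sum_\alpha\|B_\alpha\|_F^2|B_\alpha e|^2\le|e|^2.$$
For a unit vector $e$, the tensor $Y_e:=X(e,\cdot,\cdot,\cdot)-e^{\otimes3}$ therefore satisfies $\|Y_e\|_F^2\le2\delta(e)$.

**(b) Fixed points.** Consider the iteration $w\mapsto X(w,w,w,\cdot)$, followed by normalisation. Suppose $\delta:=\delta(e)\le\delta_0:=10^{-4}$. The *cone of $e$* consists of the multiples of vectors $w=e+b$ with $b\perp e$ and $|b|\le1/4$. For such $w$,
$$X(w,w,w,\cdot)=e+Y_e(e,e,\cdot)+3Y_e(e,b,\cdot)+3Y_e(b,b,\cdot)+X(b,b,b,\cdot).$$
The terms after $e$ have total norm at most $3\sqrt\delta+1/64<0.05$. Their derivative in $b$ has norm at most $7\sqrt\delta+3/16<0.26$. Rescaling so that the $e$ component is one, we obtain a map of $\{b\perp e:|b|\le1/4\}$ into itself, with Lipschitz constant at most $0.26/0.95^2<1/2$.

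The cone thus contains a unique unit fixed point $w_e$, up to sign, and the iteration converges to it geometrically. Starting from $b=0$ shows that $|w_e-e|\le3\sqrt\delta$. Since $\sqrt{\delta(w)}=\|(\mathrm{Id}-X)^{1/2}ww^\top\|_F$ for unit $w$, we also have $\delta(w_e)\le36\delta$.

**(c) Near orthogonality.** Let $U$ be a finite set of unit fixed points, distinct up to sign, each with $\delta(w)\le\delta_0$. For $w\in U$ we have $X(w,w,w,\cdot)=(1-\delta(w))w$. Pairing with $e$ gives
$$\big(1-\delta(w)-\langle w,e\rangle^2\big)\langle w,e\rangle=Y_e(w,w,w).$$
If $\delta(e)\le\delta_0$ and $w\ne\pm w_e$, then $w$ lies outside the cone of $e$. In that case $\langle w,e\rangle^2\le16/17$, and so $|\langle w,e\rangle|\le20|Y_e(w,w,w)|$. Let $\beta$ be the operator norm of the Gram matrix of the tensors $w^{\otimes3}$, $w\in U$. Then
$$\sum_{w\in U,\ w\ne\pm w_e}\langle w,e\rangle^2\le400\beta\|Y_e\|_F^2\le800\beta\,\delta(e).\tag{6}$$
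Taking $e\in U$ bounds the absolute row sums of that Gram matrix. Hence $\beta\le1+800\beta\delta_0$, and so $\beta\le2$.

**(d) Finding fixed points.** This step follows [20, 23]. Let $Z(g)$ be $X(g,\cdot,\cdot,\cdot)$, viewed as an $n\times n^2$ matrix. Fix $e$ with $\delta(e)\le10^{-8}$, and split $g=g_1e+g'$ with $g'\perp e$. By (a), both $\mathbf EZ(g')Z(g')^\top$ and $\mathbf EZ(g')^\top Z(g')$ have norm at most one. The tail bound for Gaussian matrix series [26] then gives
$$\mathbf P\{\|Z(g')\|_{\rm op}\ge s\}\le(n+n^2)e^{-s^2/2}.$$
As $g_1$ is independent of $g'$, we have $|g_1|\ge20\|Z(g')\|_{\rm op}$ with probability at least $n^{-C}$. On this event, $Z(g)/g_1$ is within $1/16$ of $e(e\otimes e)^\top$ in operator norm. Its top left singular vector then has component at most $1/15$ orthogonal to $e$, and lies well inside the cone of $e$.

Make $n^C\log(2/\eta)$ independent draws. From each singular vector, run a sufficiently large constant number of iterations, and keep the result if it is defined and has $\delta\le\delta_0/36$. By (b), further iteration from each survivor converges to a fixed point with $\delta\le\delta_0$. Let $U$ be the set of these limits. Distinct limits lie outside each other's cones, so duplicates can be removed. With probability at least $1-\eta$, the set $U$ contains $\pm w_e$.

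**(e) Orthogonalisation.** Let the columns of $A$ be the members of $U$, each computed to accuracy $\eta/|U|$. Let $\pi_w$ be the diagonal entries of the projection onto the row space of $A$. They sum to $\mathrm{rank}\,A\le n$. Lay intervals of lengths $\pi_w$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. This selects at most $n$ columns, each with probability $\pi_w$. Write the selected submatrix in polar form $A_0=OH$, with $O^\top O=I$ and $H\succeq0$. Complete the columns of $O$ to an orthonormal basis $(v_k)$.

Suppose $w_e\in U$, changing the sign of $e$ if necessary, and let $f$ be the coordinate vector of that column. By (b) and (6),
$$|Af-e|^2+|A^\top e-f|^2\le\omega:=C(\delta(e)+\eta).$$
Since $A^\top e$ lies in the row space, the column is omitted with probability $1-\pi_{w_e}\le\omega$. If it is selected, the same inequality holds for $A_0$, and
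$$(I-H)f=(I+H)^{-1}(f-A_0^\top e)+(I+H)^{-1}HO^\top(e-A_0f).$$
This vector has norm at most $2\sqrt\omega$, so $|Of-e|\le3\sqrt\omega$. We conclude that
$$\mathbf E\min_{k,\pm}|v_k\pm e|^2\le C(\delta(e)+\eta).$$
The bound is trivial when $\delta(e)>10^{-8}$, so it holds for every unit vector $e$.

Finally, no $v_k$ is within $1/2$ of two vectors of an orthonormal basis, even up to sign. Match all such close pairs, and match the remaining vectors arbitrarily. This costs a constant factor. Rescaling $\eta$ completes the proof. ■

### A.5 Proofs of Corollaries 1 and 2

Jensen's inequality gives $p\ge e^{-\rho^2/2}\varphi$, and likewise for $p_V$. Hence
$$\mathbf Eh^2(p,\hat p)\le\mathbf E\int\frac{(\hat p-p)^2}p\le\frac{e^{\rho^2/2}}m\,\mathbf E_Pe^{|z|^2}\le\frac{e^{2\rho^2}}m.$$
Corollary 1 follows from Theorem 2, since $\varepsilon\ge1/m$.

The same lower bound gives $I_P(V)\le\int(p-p_V)^2/p_V\le e^{\rho^2/2}J(V)$. Conversely, $(p-p_V)^2\le2(\sqrt p-\sqrt{p_V})^2(p+p_V)$. With $s:=1+1/\theta$, Hölder's inequality yields
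$$J(V)\le2\,h(p,p_V)^{2(1-\theta)}\,\big\|(p+p_V)/\varphi\big\|_{L^s(\varphi)}^{s\theta}.$$
For any law $Q$, Minkowski's inequality gives $\|q/\varphi\|_{L^s(\varphi)}\le\mathbf E_Qe^{(s-1)|z|^2/2}$. By (2), therefore, $J(V)\le C_{\rho,\theta}I_P(V)^{1-\theta}$. Now apply Jensen's inequality and Theorem 2 with a smaller $\theta$, noting that $\varepsilon\le C\rho^2$ by Lemma 2. ■

### A.6 Proof of Theorem 3

We reduce from the following problem. Given $q$ clauses, each a list of four indices, decide whether some $\chi\in\{\pm1\}^N$ has sum zero over every clause. This is NP-complete by Schaefer's theorem [22]: the relation contains no constant tuple, and is closed under none of minimum, maximum, majority, and the triple product. By adding variables and repeating clauses, we make $N$ and $q$ powers of four.

**(a) Construction.** Put $d:=2N$ and $n:=d+q$. For clause $c$, let $A_c$ be the $d\times d$ matrix whose entry $(l,l+N)$ is one quarter of the multiplicity of $l$ in $c$, with zeros elsewhere. Here $e_l$ and $e_c$ denote coordinate vectors.

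Draw $y$ uniformly from $\{\pm\sqrt q\,e_c\}\subset\mathbb R^q$, and $l,l'$ uniformly from $\{1,\dots,d\}$, all independently. Given these, with $y=\pm\sqrt q\,e_c$, draw signs $\xi,\xi'$ with probabilities $(1\pm\xi\xi'(A_c)_{ll'})/4$. Set
$$w:=\sqrt N(\xi e_l+\xi'e_{l'}),\qquad z:=(w,y).$$
Then $z$ is uniform on a list of $32qd^2$ integer points of norm at most $\sqrt{2n}$. Given $y$, the vector $w$ is symmetric. Given only $c$, the vectors $\xi e_l$ and $\xi'e_{l'}$ are independent and uniform on the signed coordinate vectors. It follows that $z$ has mean zero and identity covariance.

**(b) Completeness.** Let $\chi$ be a solution. On the first block, use the rows $s/\sqrt d$ with $s=(r,\pm r\circ\chi)$. Here $r$ runs through the rows of an $N\times N$ Hadamard matrix, and $\circ$ is the entrywise product. On the second block, use a normalised Hadamard matrix. The resulting $V$ is orthogonal.

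The outputs of the second block are uncorrelated uniform signs, so they are pairwise independent. An output of the first block is $(\xi s_l+\xi's_{l'})/\sqrt2$. For two such outputs, the four signs involved are independent. Given $y$, the two signs in one output are uniform, with correlation $\pm s^\top A_cs/d^2=0$. That output is therefore independent of $y$. Hence $\mathcal E(V)=0$.

**(c) Soundness.** Let $x=Vz$, and suppose that
$$|\mathrm{Cov}(x_i^2,x_j^2)|\le\epsilon\quad\text{and}\quad|\mathrm{Cov}(x_i^2,x_j)|\le\epsilon\qquad\text{for all }i\ne j,\tag{7}$$
where $\epsilon$ is a small constant times $n^{-8}$. We show that the clauses are satisfiable.

Choose a row $v_i=(a,b)$ of $V$ with $|a|^2\ge1/n$. Put $\alpha:=\sqrt d\,\xi a_l$ and $\beta:=\langle b,y\rangle$. Since $|z|^2=n+d\xi\xi'\mathbf 1\{l=l'\}$, the properties in (a) give
$$\mathrm{Cov}(x_i^2,|z|^2)=|a|^2,\qquad\mathrm{Var}\,x_i^2=\tfrac12\mathrm{Var}\,\alpha^2+\mathrm{Var}\,\beta^2+|a|^4+4|a|^2|b|^2.$$
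Subtracting,
$$\tfrac12\mathrm{Var}\,\alpha^2+\mathrm{Var}\,\beta^2+3|a|^2|b|^2=-\sum_{j\ne i}\mathrm{Cov}(x_i^2,x_j^2)\le n\epsilon.$$
Thus $|b|\le n\sqrt\epsilon$. Moreover $\mathrm{Var}\,\alpha^2=d^{-1}\sum_l(da_l^2-|a|^2)^2$, so $\sqrt d\,a_l=s_l+O(n\sqrt\epsilon)$ for some signs $s_l$.

By (7), the vector $\mathbf E[x_i^2z]$ is within $\sqrt n\,\epsilon$ of $(\mathbf Ex_i^3)v_i$. As $|\mathbf Ex_i^3|\le\sqrt{2n}$, its second block has norm $O(n^{3/2}\sqrt\epsilon)$. The $c$th coordinate of this block is exactly $a^\top A_ca/(d\sqrt q)$. Hence $s^\top A_cs=O(n^4\sqrt\epsilon)$, which is less than $1/4$ in modulus. Since $4s^\top A_cs$ is an integer, it vanishes for every $c$. Therefore $\chi_l:=s_ls_{l+N}$ is a solution.

**(d) The gap.** If there is no solution, then (7) fails for every $V$. It remains to deduce $D(x_i,x_j)\ge n^{-C}$ for an offending pair.

For HSIC, we have $D(x_i,x_j)\ge\mathrm{Cov}(f_1(x_i),f_2(x_j))^2/(\|f_1\|^2\|f_2\|^2)$, with norms in the reproducing kernel Hilbert space. For the exponential kernel $e^{xy/\sigma^2}$, the functions $x$ and $x^2$ have norms polynomial in $n$. For the Gaussian and Laplace kernels, multiply these functions by $e^{-x^2/2L^2}$, where $L$ is a large power of $n$. This changes the covariance by at most $\epsilon/2$, and the Fourier formula for the norm bounds the resulting norms by a power of $L$.

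For mutual information, adding independent Gaussian noise leaves the covariances in (7) unchanged. Let $p$ be the smoothed density of the pair, and $p'$ the product of its marginals. Apply
$$\Big(\int F\,(p-p')\Big)^2\le2h^2(p,p')\int F^2(p+p')$$
to the relevant monomial $F$, and use $h^2\le\mathrm{KL}$. ■

## B Descent on the Pairwise Contrast

We prove Theorem 4. Constants may now depend on the kernel and the set of densities. Write $\kappa_{r,k}$ for the $r$th cumulant of $z_k$. The Poincaré inequality tensorises, so $\mathrm{Var}F(z)\le C\,\mathbf E|\nabla F|^2$ uniformly in $n$. In particular, each moment of a unit projection of $z$ is uniformly bounded.

**(a) The initial value tends to zero.** Let $a,b$ be two rows of $V_0$, and put
$$R:=\Big|\sum_k\kappa_{4,k}a_k^3b_k\Big|+\Big|\sum_k\kappa_{4,k}a_k^2b_k^2\Big|+\Big|\sum_k\kappa_{4,k}a_kb_k^3\Big|.$$
Given $a$, the row $b$ is uniform on the unit sphere of $a^\perp$. The first term therefore has second moment $O(n^{-3})$, as does the third by symmetry.

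The middle sum is $b^\top Fb$, with $F=\mathrm{diag}(\kappa_{4,k}a_k^2)$. Its conditional mean is $(\mathrm{tr}F-a^\top Fa)/(n-1)$, and its conditional variance is $O(\|F\|_F^2/n^2)$. We have $\mathbf E\|F\|_F^2=O(1/n)$, and the hypothesis on cumulants gives $\mathbf E(\mathrm{tr}F)^2=o(1)$. Hence $\mathbf ER^2=o(n^{-2})$.

With probability tending to one, all entries of $V_0$ are at most $\mu:=C\sqrt{\log n/n}$ in modulus. The characteristic functions $\phi_k$ of the sources are real, and satisfy $|\phi_k(s)|\le e^{-c\min(s^2,1)}$. Near zero,
$$\log\phi_k(s)=-s^2/2+\kappa_{4,k}s^4/24+O(s^6).$$
We compare $\prod_k\phi_k(sa_k+tb_k)$ with $\prod_k\phi_k(sa_k)\phi_k(tb_k)$, writing $r^2=s^2+t^2$. If $r\ge\log n$, both have modulus at most $e^{-c\log^2n}$. If $r<\log n$, both lie in $(0,e^{-cr^2}]$, and their logarithms differ by at most $C(r^4R+r^6\mu^4)$. The two products thus differ by at most $C(R+\mu^4)$, uniformly in $s,t$.

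HSIC is an average of the square of this difference. Summing over pairs shows that $\mathcal E(V_0)\to0$ in probability.

**(b) A barrier.** We claim that for all $\tau\in(0,1)$ outside a countable set, $\mathcal E$ is bounded away from zero on $\{\max_{i,k}|V_{ik}|=\tau\}$, uniformly in $n$ and in the choice of sources.

Suppose instead that $\mathcal E\to0$ along a sequence of such matrices. Let $a$ be a row with an entry of modulus $\tau$, and let $x=\langle a,z\rangle$. Let $x_j=\langle v_j,z\rangle$ run over the other outputs. We first show that for each integer $s\ge1$,
$$\sum_j\mathrm{Cov}(x^s,x_j)^2\to0.\tag{8}$$
For large $L$, the functions $f_s(y):=y^se^{-y^2/2L^2}$ belong to the reproducing kernel Hilbert space. Thus $\sum_j\mathrm{Cov}(f_s(x),f_1(x_j))^2\to0$. For any unit vector $(\beta_j)$, the Poincaré inequality and the orthogonality of the rows give
$$\mathrm{Var}\sum_j\beta_j\big(f_1(x_j)-x_j\big)\le C\sum_j\beta_j^2\,\mathbf E\big(f_1'(x_j)-1\big)^2\le CL^{-4}.$$
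Replacing each $f_1(x_j)$ by $x_j$ therefore changes the vector of covariances by $O_s(L^{-2})$ in Euclidean norm. By Bessel's inequality, so does then replacing $f_s(x)$ by $x^s$. Letting $L\to\infty$ proves (8).

Pass to a subsequence on which the source at the entry of modulus $\tau$ has a fixed density. This density is not Gaussian, so it has a cumulant $\kappa\ne0$ of some order $r\ge3$. The joint cumulant of $x_j$ with $r-1$ copies of $x$ equals $\sum_k\kappa_{r,k}a_k^{r-1}V_{jk}$. It is also a linear combination of the covariances in (8), with bounded coefficients that do not depend on $j$. The distance from the vector $(\kappa_{r,k}a_k^{r-1})_k$ to the line through $a$ therefore tends to zero. That is, for some scalars $\vartheta$,
$$\sum_ka_k^2\big(\kappa_{r,k}a_k^{r-2}-\vartheta\big)^2\to0.$$
The entry of modulus $\tau$ forces $|\vartheta|\to|\kappa|\tau^{r-2}>0$. Hence all but $o(1)$ of the mass $\sum_ka_k^2=1$ lies on indices with $\kappa_{r,k}\ne0$ and
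$$a_k^2=\tau^2|\kappa/\kappa_{r,k}|^{2/(r-2)}+o(1).$$
There are boundedly many such indices. Along a further subsequence, $\tau^{-2}$ is therefore a finite sum of numbers $|\kappa/\kappa'|^{2/(r-2)}$, where $\kappa'$ ranges over the nonzero $r$th cumulants of the given densities. Only countably many $\tau$ have this form, which proves the claim.

**(c) Conclusion.** Decrease $\tau$ to a value for which the barrier holds. With probability tending to one, $V_0$ has all entries below $\tau$ in modulus, and $\mathcal E(V_0)$ lies below the barrier. No continuous path from $V_0$ in $\{\mathcal E\le\mathcal E(V_0)\}$ can then reach $\max_{i,k}|V_{ik}|=\tau$. For the same reason, a minimiser of $\mathcal E$ on the compact set $\{\max_{i,k}|V_{ik}|\le\tau\}$ has all entries strictly below $\tau$ in modulus, and is a local minimum. ■
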